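# Scale-Free Confidence Ellipsoids and Minimax Regret under Latent Reward Scaling

Claude

*Autonomous unpublished manuscript*

***Abstract*—A pre-trained model often predicts a bandit's rewards only up to an unknown scale. Oetomo, Perera, Borovica-Gajic and Rubinstein fit this scale without regularisation and prove a confidence ellipsoid for the resulting estimator. Their radius contains a design-dependent factor that can be arbitrarily large. This paper gives an ellipsoid for the same estimator with no such factor, together with a matching lower bound. Over $T$ rounds in fixed dimension $d$, the least valid squared radius is $(d+1)\log T+\log\log T+2\log\log\log T+O(1)$ in units of the noise variance. The upper bound extends to several pre-trained models, each with its own scale. We then determine the minimax regret up to factors of $\log T$. For drift at most $S$ and scale in $[0,K]$, it is $\min\{ST,\,d\sqrt T+S\log K\}$ if the pre-trained predictions are non-negative, and $\min\{ST,\,d\sqrt T+K\}$ in general.**

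***Index Terms*—multi-armed bandits, warm-start, self-normalised martingales, minimax regret**

## I. Introduction

A contextual bandit that starts with no information must pay for exploration in its early rounds. Pre-training can reduce this cost, but the pre-training rewards may be measured in other units or on other hardware. Oetomo et al. [1] model this situation by $\theta_\star=\kappa_\star\hat\mu+\delta_\star$, with pre-trained weights $\hat\mu$, a latent scale $\kappa_\star$ and a small drift $\delta_\star$. Their estimator penalises only the drift. Their main theorem [1, Theorem 3] bounds its error by the usual ridge radius multiplied by $1+\lambda\phi$, plus a bias term. The factor $\phi$ is unbounded even for bounded contexts. They suggest freezing the scale estimate to control the bound, and leave the choice of freezing time open.

Warm starts have also been studied with a prior on the weights [2], with supervised examples [3], and with a hinted action [4]. Recent work uses offline data that are unbiased [5] or have bounded bias [6]. An unknown scale, however, can put the deployed weights arbitrarily far from the pre-trained ones. Norm-agnostic bandits [7] allow arbitrarily large weights, at the price of a regret term that grows with their norm.

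The standard ellipsoid [8] and its refinement [9] regularise every direction. Bounds for unregularised estimates depend on the eigenvalues of the design [10], [11], and so change when one feature is rescaled. The closest scale-free result is due to Chen et al. [12]. In one dimension with Rademacher noise, they prove an exponential moment bound that yields squared radius $4\log(T/\alpha)+2$ at failure probability $\alpha$. They also show that with two unregularised directions the squared error can grow linearly in $T$. For ridge regression, Lattimore [13] and Hu and Simchi-Levi [14] show that the log-determinant term is necessary in the worst case, up to a constant factor.

We prove a scale-free ellipsoid in every dimension (Theorem 2 and Corollary 3). For one latent scale, its squared radius is optimal up to an *additive* $O(d)$ (Theorem 5). In particular, it replaces the leading constant 4 obtained from [12] by the optimal 2 and identifies the two further divergent terms. We use the ellipsoid to design a bandit that never freezes the scale estimate and whose $\sqrt T$ regret term does not involve the scale (Theorem 4). The remaining dependence on the scale is necessary (Theorem 6).

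## II. Background: Contextual Linear Bandits

In round $t=1,\dots,T$ the learner:

1) receives a compact set $\mathcal X_t\subset\mathbb R^d$ of arms, which may depend on the past;
2) pulls an arm $x_t\in\mathcal X_t$; and
3) observes $r_t=\theta_\star^\top x_t+\epsilon_t$.

For a filtration $(\mathcal F_t)$, we assume that $x_t$ is $\mathcal F_{t-1}$-measurable, that $\epsilon_t$ is $\mathcal F_t$-measurable, and that $\mathbb E[e^{s\epsilon_t}\mid\mathcal F_{t-1}]\le e^{s^2R^2/2}$ for all real $s$. With $x_t^\star$ a best arm in $\mathcal X_t$, the regret is
$$Reg(T)=\sum_{t\le T}\theta_\star^\top(x_t^\star-x_t).$$
We write $\|v\|_W^2=v^\top Wv$. In the proofs, constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

*a) The existing ellipsoid:* Let $V_t=\lambda I+\sum_{s\le t}x_sx_s^\top$ and $\|x_s\|\le L$. While the scale is being updated, [1, Theorem 3] bounds $\|\hat\theta_t-\theta_\star\|_{V_t}$, with probability $1-\alpha$, by a bias term plus
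$$(1+\lambda\phi)\,R\sqrt{2\log\frac1\alpha+d\log\Big(1+\frac{tL^2}{\lambda d}\Big)},\qquad \phi\ge\frac{\|\hat\mu\|^2_{V_t^{-1}}}{\|\hat\mu\|^2-\lambda\|\hat\mu\|^2_{V_t^{-1}}}.\tag{1}$$

*b) Ville's inequality:* If $(Z_t)$ is a non-negative supermartingale with $Z_0\le z$, then $\mathbb P(\sup_tZ_t>z/\alpha)\le\alpha$.

*c) A cold-start lower bound* [19, Theorem 24.2]*:* Let the arm set be the unit ball of $\mathbb R^d$ with $d\le2T$, and let the noise be standard Gaussian. For every learner, some $\theta_\star$ with $\|\theta_\star\|^2=d^2/(48T)$ gives $\mathbb E\,Reg(T)\ge d\sqrt T/(16\sqrt3)$.

## III. Scale-Free Warm Starting of Linear Bandits

### A. Warm-Start Model

We allow $m\le d$ fixed, linearly independent pre-trained vectors $\hat\mu_1,\dots,\hat\mu_m$. The setting of [1] is $m=1$. An arm $x$ has *scores* $a=(\hat\mu_i^\top x)_{i\le m}$. Let $z\in\mathbb R^{d-m}$ be its component orthogonal to the pre-trained vectors, in an orthonormal basis. We write $x=(a,z)$ and $\theta=(\kappa,\delta)$, so that $\theta^\top x=\kappa^\top a+\delta^\top z$. Thus $\|\delta_\star\|$ is the distance from $\theta_\star$ to the span of the pre-trained vectors.

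For $\lambda>0$, let $\hat\theta_t=(\hat\kappa_t,\hat\delta_t)$ be any minimiser of
$$\sum_{s\le t}(r_s-\kappa^\top a_s-\delta^\top z_s)^2+\lambda\|\delta\|^2.\tag{2}$$
For $m=1$ this is the estimator of [1]. Their fitted drift is automatically orthogonal to $\hat\mu$, since moving a parallel component into $\kappa$ lowers the penalty.

Half the Hessian of (2) is
$$W_t=\begin{pmatrix}B_t&b_t^\top\\ b_t&G_t\end{pmatrix},\qquad B_t=\sum_{s\le t}a_sa_s^\top,\quad b_t=\sum_{s\le t}z_sa_s^\top,\quad G_t=\lambda I+\sum_{s\le t}z_sz_s^\top .$$
Define
$$Q_t=\frac{\|\hat\theta_t-\theta_\star\|_{W_t}^2}{R^2},\qquad\Gamma_t=\log\det(G_t/\lambda),\qquad A_t=B_t-b_t^\top G_t^{-1}b_t .$$
The matrix $A_t$ is $\mathcal F_{t-1}$-measurable. It is non-decreasing in $t$, because $k^\top A_tk=\min_\eta\|(k,\eta)\|^2_{W_t}$.

Put $D_{i,t}=(A_t)_{ii}$. Let $C_t$ be the correlation matrix of $A_t$: it has unit diagonal and off-diagonal entries $(A_t)_{ij}/\sqrt{D_{i,t}D_{j,t}}$, with $0/0=0$. Finally, let
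$$N_{i,t}=1+\sum_{s\le t:\ D_{i,s-1}>0}\Big(1-\frac{D_{i,s-1}}{D_{i,s}}\Big).$$
Then $N_{i,t}\le\max\{1,t\}$. Also $N_{i,t}\le1+\log(D_{i,t}/D_{i,\tau})$ for $t\ge\tau$, where $\tau$ is the first round with $D_{i,\tau}>0$. Rescaling a pre-trained vector by a positive number changes none of $Q_t$, $\Gamma_t$, $C_t$ and $N_{i,t}$.

### B. A Scale-Free Confidence Ellipsoid

We use the method of mixtures [15], [16], [8], with the ridge penalty placed inside the mixture as in [9]. A fixed mixing measure favours some range of scales. We therefore rescale ours in every round, and pay for the rescaling from a reserve of mass at the origin. Renormalising a potential at a bounded cost per round also underlies [17] and [12]. The measure in the next lemma allows this without losing a constant factor in the exponent.

**Lemma 1.** *Let $\gamma\in(0,1]$, $c=4/\gamma$ and $p(k)=\min\{1,k^{-1-\gamma}\}$. Let $\nu$ be the measure on $\mathbb R$ with density $p(|k|)/2$ plus atoms of mass $\sqrt e/2$ at $\pm1$. Put*
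$$f_\rho(u)=\int e^{\rho ku-\rho^2k^2/2}\,\nu(dk).$$
*Then $\nu(\mathbb R)\le c$, and $f_\rho(u)\le f_1(u)+c(1-\rho^2)$ for all $u\in\mathbb R$ and $\rho\in(0,1]$.*

*Proof.* The total mass is $1+1/\gamma+\sqrt e\le c$. Let $s=1-\rho^2$ and $\chi=\cosh u-1$. The power series of $\cosh$ gives $\cosh(ku)\le1+k^2\chi$ for $0\le k\le1$.

The contribution of the atoms to $f_\rho(u)-f_1(u)$ is
$$e^{s/2}\cosh(\rho u)-\cosh u\le e^{s/2}-1+\big((1-s)e^{s/2}-1\big)\chi\le s-\frac{s\chi}2 .$$
The last step uses $1-s\le(1-s/2)^2\le(1-s/2)e^{-s/2}$.

After a change of variable, the contribution of the density is
$$\int_0^\infty e^{-k^2/2}\cosh(ku)\,\big(p_\rho(k)-p(k)\big)\,dk,\qquad p_\rho(k)=\min\{\rho^{-1},\rho^\gamma k^{-1-\gamma}\}.$$
For $k\ge1$ we have $p_\rho(k)\le p(k)$. On $[0,1]$, the excess $E(k)=\max\{p_\rho(k)-1,0\}$ satisfies
$$\int_0^1E(k)\,dk\le1-\rho+\frac{1-\rho^\gamma}\gamma\le s\Big(1+\frac1\gamma\Big),\qquad kE(k)\le\min\Big\{\frac k\rho,1\Big\}-k\le s .$$
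Hence the density contributes at most $\int_0^1(1+k^2\chi)E(k)\,dk\le s(1+1/\gamma)+s\chi/2$. The terms in $\chi$ cancel, leaving $s(2+1/\gamma)\le cs$. □

**Theorem 2.** *Fix $\alpha\in(0,1)$, $\gamma\in(0,1]$ and a non-increasing probability density $g$ on $(0,\infty)$. With probability at least $1-\alpha$, simultaneously for all $t\ge0$ with $C_t$ invertible,*
$$\begin{aligned}Q_t\le{}&\frac{\lambda\|\delta_\star\|^2}{R^2}+\Gamma_t+2\log\frac1\alpha+\log\det C_t\\&+\sum_{i=1}^m\Big[2\log\frac4{\gamma\,g(N_{i,t})}+(1+\gamma)\log\big(1+(C_t^{-1})_{ii}(1+Q_t)\big)\Big].\end{aligned}$$
*No bound on the contexts or on $\kappa_\star$ is required.*

*Proof.* Dividing the rewards by $R$, we may take $R=1$.

*1) Integrating out the drift:* For $v=(k,\eta)$, let $q_t(v)$ be the value of (2) at $\theta_\star$ minus its value at $\theta_\star+v$. Then
$$\begin{aligned}q_t(v)&=\sum_{s\le t}\big[2\epsilon_sv^\top x_s-(v^\top x_s)^2\big]-\lambda\|\delta_\star+\eta\|^2+\lambda\|\delta_\star\|^2\\&=Q_t-\|\theta_\star+v-\hat\theta_t\|_{W_t}^2 .\end{aligned}\tag{3}$$
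For fixed $v$, the process $\exp\sum_{s\le t}[\epsilon_sv^\top x_s-(v^\top x_s)^2/2]$ is a supermartingale starting at 1. So is its average $M_t(k)$ over $\eta\sim\mathcal N(-\delta_\star,\lambda^{-1}I)$. Writing $\hat k_t=\hat\kappa_t-\kappa_\star$, a Gaussian integral and (3) give
$$M_t(k)=\exp\tfrac12\Big(Q_t-\Gamma_t-\lambda\|\delta_\star\|^2-\|k-\hat k_t\|^2_{A_t}\Big).\tag{4}$$

*2) Mixing over the scales:* Let $\sigma_{i,t}=\sqrt{D_{i,t}}$ if this is positive, and $\sigma_{i,t}=1$ otherwise. Let $\bar g(n)=\int_n^\infty g$. Define $\nu_{i,t}$ as $g(N_{i,t})$ times the image of $\nu$ under $k\mapsto k/\sigma_{i,t}$, plus an atom of mass $c\,\bar g(N_{i,t})$ at zero. Set
$$Z_t=\int M_t(k)\prod_{i=1}^m\nu_{i,t}(dk_i).$$
These measures are $\mathcal F_{t-1}$-measurable, so $\mathbb E[Z_t\mid\mathcal F_{t-1}]\le\int M_{t-1}\prod_id\nu_{i,t}$. We claim that replacing $\nu_{i,t}$ by $\nu_{i,t-1}$, one coordinate at a time, cannot decrease this integral.

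If $D_{i,t-1}=0$, then $M_{t-1}$ does not depend on $k_i$, and the two measures have equal mass. Otherwise, fix the other coordinates. By (4), $M_{t-1}$ is a positive multiple of $\exp(\sigma_{i,t-1}k_iu-\sigma_{i,t-1}^2k_i^2/2)$ for some real $u$. Put $\rho=\sigma_{i,t-1}/\sigma_{i,t}$, $N=N_{i,t-1}$ and $N'=N_{i,t}=N+1-\rho^2$. Lemma 1 and the monotonicity of $g$ give
$$\begin{aligned}g(N')f_\rho(u)+c\bar g(N')&\le g(N')f_1(u)+c\big[g(N')(N'-N)+\bar g(N')\big]\\&\le g(N)f_1(u)+c\bar g(N).\end{aligned}$$
This is the claim, so $(Z_t)$ is a supermartingale. Since $g(1)+\bar g(1)\le1$, we have $Z_0\le c^m$. By Ville's inequality, with probability at least $1-\alpha$, $Z_t\le c^m/\alpha$ for all $t$.

*3) Evaluating the mixture:* Drop the index $t$ and put $\xi_i=\sqrt{D_i}\,\hat k_i$. Then $\|\xi\|_C^2=\|\hat k\|_A^2\le Q$. With $y_i=\sigma_ik_i$ we also have $\|k-\hat k\|_A^2\le\|y-\xi\|_C^2$. Discard all atoms and use $\sqrt{2\pi}/2\ge1$. For $Y\sim\mathcal N(\xi,C^{-1})$, this gives
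$$Z\ge e^{(Q-\Gamma-\lambda\|\delta_\star\|^2)/2}\,(\det C)^{-1/2}\prod_ig(N_i)\cdot\mathbb E\prod_ip(|Y_i|).$$
By Cauchy–Schwarz, $\mathbb EY_i^2=\xi_i^2+(C^{-1})_{ii}\le(C^{-1})_{ii}(1+Q)$. Since $p(|y|)\ge(1+y^2)^{-(1+\gamma)/2}$, two applications of Jensen's inequality yield
$$\mathbb E\prod_ip(|Y_i|)\ge\prod_i\big(1+(C^{-1})_{ii}(1+Q)\big)^{-(1+\gamma)/2}.$$
Taking logarithms in $Z\le c^m/\alpha$ completes the proof. □

For one latent scale we have $C_t=1$, and the bound becomes explicit.

**Corollary 3.** *Let $m=1$. Each of the following holds with probability at least $1-\alpha$.*

1) *Suppose that $\|\delta_\star\|\le S$, that $\Gamma_T\le\bar\Gamma$ for a constant $\bar\Gamma$, and that $T/\alpha\ge4$. Let $H=\lambda S^2/R^2+\bar\Gamma+2\log(T/\alpha)$. Then for all $t\le T$,*
$$\|\hat\theta_t-\theta_\star\|^2_{W_t}\le\beta^2:=R^2\big(H+\log H+2\log\log H+8\big).\tag{5}$$
2) *Let $H_t=\lambda\|\delta_\star\|^2/R^2+\Gamma_t+2\log(8N_{1,t}^2/\alpha)$. Then $Q_t\le H_t+2\log(2H_t+6)$ for all $t\ge0$.*

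*Proof.* Suppose $Q\le H'+(1+\gamma)\log(2+Q)$. Since $2\log(2+Q)\le Q/2+2$, we get $Q\le2H'+4$. Therefore
$$Q\le H'+(1+\gamma)\log(2H'+6).$$
Part 2 follows from Theorem 2 with $\gamma=1$ and $g(n)=\frac12\min\{1,n^{-2}\}$.

For part 1, note that $H\ge e$. Take $\gamma=1/\log H$ and let $g$ be uniform on $(0,T]$. Then $H'=H+2\log(4\log H)$ and $2H'+6\le7H$. Finally, $(1+\gamma)\log(7H)\le\log H+1+2\log7$ and $2\log4+1+2\log7<8$. □

For contexts in the unit ball, the AM–GM inequality allows the choice
$$\bar\Gamma=(d-1)\log\Big(1+\frac T{\lambda(d-1)}\Big),\tag{6}$$
with $\bar\Gamma=0$ if $d=1$. We use this value from now on.

**Remark 1.** To compare with (1), take $m=1$ and $\|\hat\mu\|=1$. The lower bound on $\phi$ in (1) then equals $1/A_t$. Moreover,
$$\|(k,\eta)\|_{V_t}^2=\|(k,\eta)\|_{W_t}^2+\lambda k^2\le(1+\lambda/A_t)\|(k,\eta)\|_{W_t}^2 .$$
Corollary 3 thus improves the factor $1+\lambda\phi$ to at most $\sqrt{1+\lambda\phi}$ in the norm of [1], and removes it in the norm $W_t$. It holds with the scale updated in every round.

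**Remark 2.** For $m=2$ with correlation $r$, the terms involving $C_t$ add at most $(1+2\gamma)\log\frac1{1-r^2}$ to their value at $r=0$. The linear growth found in [12] therefore requires scores that are exponentially close to collinear.

### C. Warm Start without a Recalibration Phase

For the rest of this section, $m=1$, $d\ge2$, $T\ge4$, $\|\hat\mu\|=\lambda=1$, and all arms lie in the unit ball. In round $t$, quantities without a time index are computed from the first $t-1$ observations. Let
$$\delta^0=G^{-1}\sum_{s<t}r_sz_s,\qquad\Lambda=G-bb^\top/B .$$
For an arm $x=(a,z)$, put $\tilde a=a-b^\top G^{-1}z$ and $\tilde z=z-ab/B$. With $\beta$ from (5), define three indices:
$$\begin{aligned}I_0(x)&=z^\top\delta^0+\beta\|z\|_{G^{-1}},\\ I_1(x)&=I_0(x)+3\beta|\tilde a|/\sqrt A,\\ I_2(x)&=\hat\theta^\top x+\beta|a|/\sqrt B+\beta\|\tilde z\|_{\Lambda^{-1}}.\end{aligned}$$
Let $x^{(j)}$ maximise $I_j$ over $\mathcal X_t$.

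The usual analysis of optimism pays for the growth of $\log\det W_t$. That would put the logarithmic range of the scores into the $\sqrt T$ term. Algorithm 1 avoids this in two ways. Until the scale is distinguishable from zero, it explores the scale at a frequency inversely proportional to the cost, in the spirit of [18]. Afterwards it uses the two separate bonuses in $I_2$, so that a score offset shared by competing arms cancels.

**Algorithm 1** Scale-Free Warm-Start Bandit

```
Require: horizon T, radius β, parameter K ≥ 1
 1: h ← 1/(K·T^(3/2)); set all counters n[ω] ← 0
 2: for t = 1, ..., T do
 3:   if some arm has |a| > 2h then                  // probing
 4:     pull an arm with the largest |a|; h ← |a_t|
 5:   else if no probing round has occurred then     // waiting
 6:     pull x^(0)
 7:   else if |κ̂|·√A ≤ 2β then                       // testing
 8:     w ← |ã(x^(1))| / √A
 9:     ω ← least 2^j (j an integer) with 2^j ≥ max{w, 1/√T}
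10:     n[ω] ← n[ω] + 1
11:     if ⌈ω√T⌉ divides n[ω] then pull x^(1) else pull x^(0)
12:   else                                           // calibrated
13:     pull x^(2)
```

### D. Regret Analysis

**Theorem 4.** *Let $\|\delta_\star\|\le S$ and let $\kappa_\star\in\mathbb R$ be arbitrary. With probability at least $1-\alpha$, Algorithm 1 satisfies*
$$Reg(T)\le O\big(\beta\sqrt{dT\log T}\big)+2S\log_2(KT^{3/2})+\frac{8|\kappa_\star|}K+4|\kappa_\star|,$$
*where $\beta=O\big(S+R\sqrt{d\log(T/\alpha)}\big)$. If $\kappa_\star\hat\mu^\top x\ge0$ for every arm offered, the term $4|\kappa_\star|$ can be deleted.*

*Proof.* We work on the event (5). Let $\Delta_t$ be the regret of round $t$, and write $v=\theta_\star-\hat\theta=(k,\eta)$. Completing the square in two ways gives
$$Ak^2+\|\eta+kG^{-1}b\|_G^2=\|v\|_W^2=B(k+b^\top\eta/B)^2+\|\eta\|_\Lambda^2,\tag{7}$$
where the second equality requires $B>0$. The normal equations give $\delta^0=\hat\delta+\hat\kappa G^{-1}b$. Hence, for every arm,
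$$|\kappa_\star-\hat\kappa|\sqrt A\le\beta,\qquad|\theta_\star^\top x-\kappa_\star\tilde a-z^\top\delta^0|\le\beta\|z\|_{G^{-1}}.\tag{8}$$
Each round multiplies $\det G$ by $1+\|z_t\|^2_{G^{-1}}\le2$. Therefore $\sum_t\|z_t\|^2_{G^{-1}}\le2\bar\Gamma$, and
$$\sum_t\|z_t\|_{G^{-1}}\le\sqrt{2T\bar\Gamma}.\tag{9}$$

Consider a testing or calibrated round, and let $s$ be the latest probing round. Then $W$ is invertible, and every available arm has $|a|\le2|a_s|$. For any $v'=(k',\eta')$,
$$|v'^\top x|=\Big|\frac a{a_s}v'^\top x_s+\eta'^\top\Big(z-\frac a{a_s}z_s\Big)\Big|\le2|v'^\top x_s|+3\|\eta'\|\le\sqrt{13}\,\|v'\|_W .$$
Block inversion now gives
$$\|x\|_{W^{-1}}^2=\frac{\tilde a^2}A+\|z\|_{G^{-1}}^2=\frac{a^2}B+\|\tilde z\|_{\Lambda^{-1}}^2\le13,\qquad\frac{a^2}B\le4.\tag{10}$$
We also use $\det W=A\det G=B\det\Lambda$, and the fact that pulling $x$ multiplies $\det W$ by $1+\|x\|^2_{W^{-1}}$.

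*1) Probing rounds:* Each one at least doubles $h$, and $h\le1$. So there are at most $\log_2(KT^{3/2})$ of them, and their values $|a_t|$ sum to at most 2. Each has $\Delta_t\le2S+2|\kappa_\star||a_t|$. If $\kappa_\star a\ge0$ for all arms, the pulled arm maximises $\kappa_\star a$, so $\Delta_t\le2S$.

*2) Waiting rounds:* Every score so far has magnitude at most $2h$, where $h=1/(KT^{3/2})$. Since $b^\top G^{-1}b\le B$, every arm has $|\tilde a|\le2h+\sqrt B\le4h\sqrt T$. By (8),
$$\Delta_t\le2\beta\|z_t\|_{G^{-1}}+\frac{8|\kappa_\star|}{KT}.$$

*3) Testing rounds:* By (8), $\zeta:=|\kappa_\star|\sqrt A/(3\beta)\le1$, and
$$\theta_\star^\top x_t^\star\le(1-\zeta)I_0(x_t^\star)+\zeta I_1(x_t^\star)\le(1-\zeta)I_0(x^{(0)})+\zeta I_1(x^{(1)}).$$
The definitions of the two maximisers give
$$I_0(x^{(0)})\le I_1(x^{(0)})\le I_1(x^{(1)})\le I_0(x^{(0)})+3\beta w,$$
and in particular $|\tilde a(x^{(0)})|\le w\sqrt A$. Call the round *exploratory* if the divisibility condition in line 11 holds. Applying (8) to the pulled arm gives
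$$\Delta_t\le2\beta\|z_t\|_{G^{-1}}+\begin{cases}6\beta w&\text{in exploratory rounds,}\\6\beta\zeta w&\text{otherwise.}\end{cases}$$
At most a fraction $1/(\omega\sqrt T)$ of the rounds at level $\omega$ are exploratory. So the sum of $w$ over all exploratory rounds is at most $\sqrt T$.

It remains to bound $\sum\zeta w$. For $j\ge0$, let epoch $j$ consist of the testing rounds with $\zeta\in(2^{-j-1},2^{-j}]$. Since $A$ is non-decreasing, these are consecutive among the testing rounds, and their values of $A$ differ by a factor below 4. An exploratory round multiplies $A$ by
$$1+\frac{w^2}{1+\|z_t\|^2_{G^{-1}}}\ge1+\frac{w^2}2 .$$
Treating the last one separately by (10), the exploratory rounds of an epoch satisfy $\sum w^2\le6+13=19$.

Suppose the epoch has $e_\omega$ exploratory rounds at level $\omega$. Then it has at most $2\omega\sqrt T(e_\omega+1)$ rounds at that level. The lowest level has $\omega<2/\sqrt T$. At every other level, $\omega<2w$ and $\omega\le4$. Summing over these other levels,
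$$\sum_{\text{epoch }j}w\le2\sqrt T+2\sqrt T\sum_\omega\omega^2(e_\omega+1)\le2\sqrt T\,(1+4\cdot19+22).$$
Since $\zeta\le2^{-j}$ in epoch $j$, we obtain $\sum\zeta w=O(\sqrt T)$.

*4) Calibrated rounds:* Here $|\kappa_\star|\sqrt B\ge|\kappa_\star|\sqrt A>\beta$. For every arm, $v^\top x=(k+b^\top\eta/B)\,a+\eta^\top\tilde z$. Combining (7) with $I_2(x_t^\star)\le I_2(x_t)$ gives
$$\begin{aligned}\Delta_t&\le2\beta\|\tilde z_t\|_{\Lambda^{-1}}+\frac\beta{\sqrt B}\big(|a_t|-|a_t^\star|+|a_t^\star-a_t|\big)\\&\le2\beta\|\tilde z_t\|_{\Lambda^{-1}}+\frac{2\beta}{\sqrt B}\min\{|a_t|,\,|a_t^\star-a_t|\}.\end{aligned}\tag{11}$$
The matrix $\Lambda$ is non-decreasing and satisfies $I\preceq\Lambda\preceq G$. A calibrated round multiplies its determinant by
$$1+\frac{\|\tilde z_t\|^2_{\Lambda^{-1}}}{1+a_t^2/B}\ge1+\frac{\|\tilde z_t\|^2_{\Lambda^{-1}}}5 .$$
With (10), this gives $\sum\|\tilde z_t\|^2_{\Lambda^{-1}}=O(\bar\Gamma)$ over the calibrated rounds. Hence $\sum\|\tilde z_t\|_{\Lambda^{-1}}=O(\sqrt{T\bar\Gamma})$.

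First consider the calibrated rounds with $|\kappa_\star|\sqrt B\le4\beta\sqrt T$. Each multiplies $B$ by $1+a_t^2/B\le5$, and the product of these factors is at most $80T$. Over these rounds, therefore, $\sum|a_t|/\sqrt B=O(\sqrt{T\log T})$.

In the other calibrated rounds, substitute $|a_t^\star-a_t|\le(\Delta_t+2S)/|\kappa_\star|$ into (11). Its last term becomes at most $(\Delta_t+2S)/(2\sqrt T)$. Thus $\Delta_t\le4\beta\|\tilde z_t\|_{\Lambda^{-1}}+2S/\sqrt T$.

Adding the four types of round, and using (9), $S\le\beta$ and $\bar\Gamma=O(d\log T)$, proves the theorem. □

**Remark 3.** With $K=1$ and $R,S\le1$, the regret is $\tilde O(d\sqrt T)+12|\kappa_\star|$, and the algorithm needs no knowledge of the size or sign of the scale. By comparison, [1, Theorem 2] assumes a bound on the drift that remains after a scale has been plugged in. It does not count the cost of learning that scale.

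## IV. Lower Bounds

Throughout this section, $m=1$, $\|\hat\mu\|=1$, and all contexts lie in the unit ball.

### A. The Confidence Radius

**Theorem 5.** *There are absolute constants $c_0$ and $T_0$ with the following property. Let $d\ge1$, $\lambda\ge1$, $\alpha\le1/10$, $\ell=\log(T/\alpha)$ and $T\ge\max\{T_0,\ell^3\}$. Let the noise be i.i.d. $\mathcal N(0,R^2)$. For every $\theta_\star$ with $\|\delta_\star\|=S$, there is a predictable sequence of contexts such that*
$$\mathbb P\big(Q_T\ge H+\log\ell+2\log\log\ell-c_0d\big)>\alpha,$$
*where $H$ is as in Corollary 3, with $\bar\Gamma$ from (6).*

If $\lambda S^2/R^2\le d\ell$, then $H\le3d\ell$. In that case this threshold differs from the bound on $Q_T$ in (5) by $O(d)$. Fixing every parameter except $T$ gives the expansion stated in the abstract.

*Proof.* Take $R=1$, and for now allow scores of any size. Let
$$y^2=2\ell+\log\ell+2\log\log\ell-c_1,\qquad J=\lceil4y^5\rceil,$$
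where the absolute constant $c_1$ is chosen below. Choosing $T_0$ after $c_1$, we may assume that $y$ is large, $\ell\le y^2\le3\ell$ and $J+1\le T/4$.

*1) One trial:* The first stage uses contexts $(a_t,0)$. Then $A_t=\sum_{s\le t}a_s^2$ and $Q_t=\lambda S^2+u_t^2$, where $u_t=U_t/\sqrt{A_t}$ and $U_t=\sum_{s\le t}a_s\epsilon_s$.

A trial opens with one large score. Given the past, the new value of $u$ has law $\mathcal N(\rho u_{\rm old},1-\rho^2)$, where $\rho\to0$ as that score grows. (In the first round the law is exactly standard normal.) Choose the score so that the density of $u$ is at least half the standard normal density on $[0,y]$, and so that $\mathbb P(u\ge\sqrt y)\le e^{-y/2}$.

Re-index the opening round as $0$, and normalise the scores so that $A_0=1$. If $u_0\notin[\sqrt y,y/2]$, the trial ends. Otherwise it uses the score $y^{-2}$ for up to $J$ further rounds, and *succeeds* as soon as $u_j\ge y$. Its expected length is at most $1+Je^{-y/2}\le2$.

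Fix $u_0\in[\sqrt y,y/2]$. Under an alternative law $\bar{\mathbb P}$, draw $\vartheta\sim\mathcal N(u_0,1)$ and add $\vartheta y^{-2}$ to each subsequent noise variable. A Gaussian integral shows that the likelihood ratio after $j$ rounds is
$$\frac{d\bar{\mathbb P}}{d\mathbb P}=A_j^{-1/2}e^{(u_j^2-u_0^2)/2}.$$
Under $\bar{\mathbb P}$, the posterior mean of $\vartheta$ is $U_j/A_j$. This is a martingale that starts at $u_0$ and has variance at most 1. By Kolmogorov's maximal inequality, it leaves $[u_0/2,3u_0/2]$ with probability at most $4/y$. Also $\bar{\mathbb P}(\max_{1\le j\le J}\epsilon_j>y)\le Je^{-(y-1)^2/4}$. So with $\bar{\mathbb P}$-probability at least $1/2$, neither event occurs.

In that case $A_J\ge4y$ forces success at some time $\tau\le J$. Moreover, $\sqrt{A_\tau}\ge2y/(3u_0)$ and $u_\tau\le y+1/y$. Changing measure at time $\tau$ gives
$$\mathbb P(\text{success}\mid u_0)\ge\frac y{3u_0}\,e^{(u_0^2-y^2-3)/2}.$$
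Now integrate over $u_0\in[\sqrt y,y/2]$. Whatever the past, a trial succeeds with probability at least $p_0=c_2\,y\log y\;e^{-y^2/2}$, for an absolute constant $c_2>0$.

*2) Repeated trials:* Run up to $n=\lfloor T/16\rfloor$ trials. Start a new one only if none has succeeded and at most $T/4$ rounds have been used. The stage then ends by round $T/2$.

Let $P_1$ be the probability that some trial succeeds. By Markov's inequality, more than $T/4$ rounds are used with probability at most $1/2$. So each trial is started with probability at least $1/2-P_1$. Hence $P_1\ge np_0(1/2-P_1)$, which gives $P_1\ge\frac14\min\{1,np_0\}$.

By the definition of $y$, we have $np_0\ge c_3e^{c_1/2}\alpha$ for an absolute constant $c_3>0$. Choose $c_1$ so that this is at least $10\alpha$. Then $P_1\ge5\alpha/2$.

*3) Adding the log-determinant:* This stage is omitted if $d=1$. It uses the score to cancel the ridge prediction, an idea taken from [13], [14].

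After a success, fix $k=\hat\kappa-\kappa_\star\ne0$ at its current value. Let $\eta_t$ maximise the function $q_t(k,\cdot)$ in (3), and let $\bar q_t$ be the maximum. Then $\bar q_t\le Q_t$ always, and $\bar q_t=Q_t\ge\lambda S^2+y^2$ at the time of success.

Use each of $z=e_1/2,\dots,e_{d-1}/2$ exactly $n'=\lfloor T/(2(d-1))\rfloor$ times, with score $a_t=-\eta_{t-1}^\top z_t/k$. Then
$$q_t(k,\eta)=\bar q_{t-1}+2\epsilon_tz_t^\top(\eta-\eta_{t-1})-\|\eta-\eta_{t-1}\|_{G_t}^2,$$
so $\bar q_t=\bar q_{t-1}+\epsilon_t^2\|z_t\|^2_{G_t^{-1}}$. The weight $\|z_t\|^2_{G_t^{-1}}$ equals $1/(4\lambda+j)$ at the $j$th use of a direction. The total gain therefore has variance at most $(d-1)/2$, and mean at least
$$(d-1)\log\Big(1+\frac{n'}{5\lambda}\Big)\ge\bar\Gamma-(d-1)\log10 .$$
By Chebyshev's inequality, the gain is at least $\bar\Gamma-4d$ with conditional probability at least $1/2$.

*4) Bounding the contexts:* Set all unused contexts to zero. We have shown that $Q_T\ge\lambda S^2+y^2+\bar\Gamma-4d$ with probability at least $5\alpha/4$.

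The scores are almost surely finite functions of past noise. Multiplying them all by one positive constant leaves $Q_T=\max_vq_T(v)$ unchanged. For a small enough constant, they all lie in $[-1/2,1/2]$ except with probability below $\alpha/4$. Clipping them to this interval puts every context in the unit ball and completes the proof. □

### B. The Minimax Regret

Let $R=1$, and consider all instances with $\kappa_\star\in[0,K]$ and $\|\delta_\star\|\le S$. Let $\mathfrak R$ be the infimum of the numbers $\varrho$ such that some learner has $Reg(T)\le\varrho$ with probability at least $15/16$ on every instance. Define $\mathfrak R^+$ in the same way for the instances in which every arm has a non-negative score.

**Theorem 6.** *Let $d\ge2$, $T\ge4$, $K\ge2$ and $T^{-1/2}\le S\le1$. Up to factors of $O(\log T)$ in each direction,*
$$\mathfrak R^+\approx\min\{ST,\ d\sqrt T+S\log K\},\qquad\mathfrak R\approx\min\{ST,\ d\sqrt T+K\}.$$

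*Proof.* Always pulling the arm with the highest score gives regret at most $2ST$. Together with Theorem 4, this proves the upper bounds. For the lower bounds, take standard Gaussian noise and a learner with guarantee $\varrho$.

*1) The drift:* Let $d'=\min\{d-1,\lfloor S\sqrt T\rfloor\}$, and offer a $d'$-dimensional unit ball of arms with score zero. Section II-c supplies a drift of norm $d'/\sqrt{48T}\le S$ with expected regret at least $d'\sqrt T/(16\sqrt3)$. On this instance the regret never exceeds $d'\sqrt T/(2\sqrt3)$. Thus
$$\varrho\ge\frac{d'\sqrt T}{32\sqrt3}=\Omega(\min\{ST,d\sqrt T\}).$$

*2) Non-negative scores:* Let $n=\min\{T,\lfloor\log K/\log(10T)\rfloor\}$ and $\delta_\star=Se_1$. In round $t\le n$, offer $(0,e_1)$ and $((10T)^{t-n},0)$. Afterwards offer only the zero arm.

Suppose that $n\ge1$ and $\varrho<nS/2$. Under $\kappa_\star=0$, the first arm is pulled more than $n/2$ times with probability at least $15/16$. So in some fixed round $t$ it is pulled with probability at least $15/32$.

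Now take $\kappa_\star=T(10T)^{n-t}\le K$. The Kullback–Leibler divergence between the two laws of the history before round $t$ is at most
$$\frac{T^2}2\sum_{j\ge1}(10T)^{-2j}\le\frac1{198}.$$
By Pinsker's inequality, the first arm is still pulled in round $t$ with probability above $0.4$. That pull costs $T-S\ge nS/2>\varrho$, which contradicts the guarantee. Hence $\varrho\ge nS/2$.

*3) Scores of either sign:* Let $\delta_\star=Se_1$, and offer the arms $0$ and $(-1,e_1)/\sqrt2$ in every round. The probability of never pulling the second arm does not depend on $\kappa_\star$. If it is at least $1/2$, then $\kappa_\star=0$ forces $\varrho\ge ST/\sqrt2$. Otherwise $\kappa_\star=K$ forces $\varrho\ge(K-S)/\sqrt2\ge K/(2\sqrt2)$.

Parts 1 and 2 give the lower bound on $\mathfrak R^+$. Parts 1 and 3 give the lower bound on $\mathfrak R$. □

## V. Conclusions

We have shown that a latent reward scale can be estimated in every round, without regularisation or coverage assumptions. In the worst case it adds $2\log T$ to the squared confidence radius to first order, and we determined the lower-order terms up to an additive $O(d)$. Its cost in regret is also additive. That cost is logarithmic in the range of the scale when the pre-trained predictions are non-negative, and linear when they may be negative.

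The radius lower bound concerns one latent scale and ellipsoids centred at the estimator (2). The regret bounds assume a known bound on the drift and leave gaps logarithmic in $T$. We have not determined the minimax regret with several latent scales.

## References

[1] B. Oetomo, R. M. Perera, R. Borovica-Gajic, and B. I. P. Rubinstein, "Warm-starting contextual bandits under latent reward scaling," in *ICDM*, 2024.

[2] B. Oetomo, R. M. Perera, R. Borovica-Gajic, and B. I. P. Rubinstein, "Cutting to the chase with warm-start contextual bandits," in *ICDM*, pp. 459–468, 2021.

[3] C. Zhang, A. Agarwal, H. Daumé III, J. Langford, and S. Negahban, "Warm-starting contextual bandits: Robustly combining supervised and bandit feedback," in *ICML*, pp. 7335–7344, 2019.

[4] A. Cutkosky, C. Dann, A. Das, and Q. Zhang, "Leveraging initial hints for free in stochastic linear bandits," in *ALT*, 2022.

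[5] K. Chandak, T. Kitamura, and X. Tan, "Offline-to-online learning in linear bandits," 2026. arXiv:2606.04305.

[6] Z. Han, R. Lin, Z. Ding, and J. Zhang, "Direction-aware offline-to-online learning in linear contextual bandits," 2026. arXiv:2604.24016.

[7] S. Gales, S. Sethuraman, and K.-S. Jun, "Norm-agnostic linear bandits," in *AISTATS*, 2022.

[8] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *NeurIPS*, pp. 2312–2320, 2011.

[9] H. Flynn, D. Reeb, M. Kandemir, and J. Peters, "Improved algorithms for stochastic linear bandits using tail bounds for martingale mixtures," in *NeurIPS*, 2023.

[10] J. Whitehouse, Z. S. Wu, and A. Ramdas, "Time-uniform self-normalized concentration for vector-valued processes," 2023. arXiv:2310.09100.

[11] D. Janz, "Self-normalised Bennett inequalities for Hilbert-valued martingales," 2026. arXiv:2608.15874.

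[12] F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy, "Self-normalized martingales and uniform regret bounds for linear regression," 2026. arXiv:2605.01628.

[13] T. Lattimore, "A lower bound for linear and kernel regression with adaptive covariates," in *COLT*, 2023.

[14] H. Hu and D. Simchi-Levi, "Tight sequential confidence intervals for online kernel regression," 2026. arXiv:2611.19772.

[15] H. Robbins and D. Siegmund, "Boundary crossing probabilities for the Wiener process and sample sums," *Annals of Mathematical Statistics*, vol. 41, no. 5, pp. 1410–1429, 1970.

[16] V. H. de la Peña, M. J. Klass, and T. L. Lai, "Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws," *Annals of Probability*, vol. 32, no. 3, pp. 1902–1933, 2004.

[17] W. Kotłowski, "Scale-invariant unconstrained online learning," in *ALT*, 2017.

[18] N. Abe and P. M. Long, "Associative reinforcement learning using linear probabilistic concepts," in *ICML*, 1999.

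[19] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.
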